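# SUPERLINEAR CONVERGENCE FOR MINIMAX AND PIECEWISE SMOOTH PROBLEMS UNDER GROWTH OF ANY FINITE ORDER

Claude

*Autonomous unpublished manuscript*

An algorithm is given for minimising a continuous selection $F$ of $m$ functions of class $C^p$ on $\mathbb R^n$, where $p\ge2$. The finite minimax problem is a special case. Whatever the value of $m$, an iteration solves at most one convex quadratic program and takes at most $np+1$ samples, a sample being the Taylor polynomial of degree $p$ of one unidentified active function. If the initial level set is compact, every accumulation point is stationary. If $F$ also has growth of order $p$ at an accumulation point, convergence is superlinear, and it is quadratic when the $p$th derivatives are locally Lipschitz. In the latter case the asymptotic number of samples is optimal among deterministic methods, up to a factor depending only on $p$. The convergence results hold almost surely when each sample is replaced by $\binom{n+p}{p}$ exact values of $F$. For analytic functions, a variant needs only strict local minimality in place of the growth condition.

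## 1. INTRODUCTION

Worst-case design and uniform approximation lead to the problem

$$(P)\qquad \min\{F(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

with $F(x)=\max\{f_j(x),\ j\in I\}$ and $I=\{1,\dots,m\}$. We allow $F$ to be any *continuous selection* of the $f_j$. This means that $F$ is continuous and that the active set $I(x)=\{j\in I:f_j(x)=F(x)\}$ is never empty. Every finite nesting of maxima, minima and absolute values of smooth functions is of this kind. A point $x$ is *stationary* if, for some $\lambda$,

$$\sum_{j\in I}\lambda_j\nabla f_j(x)=0,\quad \sum_{j\in I}\lambda_j=1,\qquad \lambda_j\ge0,\quad\lambda_j\bigl(f_j(x)-F(x)\bigr)=0\quad(j\in I).\tag{1.2}$$

For minimax problems, Zhou and Tits [22] proved two-step superlinear convergence of a sequential quadratic programming method under strict complementarity. Hu and Hu [11, Theorem 4.4] obtained a one-step rate without strict complementarity. Besides $C^2$ functions and a compact level set, they assume:

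1. affine independence of the active gradients;
2. the strong second-order sufficient condition;
3. bounded, uniformly positive definite matrices that satisfy a Dennis–Moré condition.

The theory of degenerate nonlinear programs relaxes these hypotheses. Stabilised methods [20, 10, 8] dispense with independence. Anitescu's method [1], which has quadratically constrained subproblems, needs only quadratic growth when applied to minimax problems. All these methods use the individual functions $f_j$.

Less is known when $F$ is a black box. First-order methods attain linear or nearly linear rates under quadratic growth and further structural conditions [21, 5]; see [14] for piecewise smooth functions. A superlinear rate is known at sharp minimisers when the optimal value is given [4]. Lewis and Wylie [15] prove local quadratic convergence for maxima with a second-order oracle. They assume independence, strict complementarity, second-order sufficiency and knowledge of the number of active functions.

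The closest work is that of Gebken and Ulbrich [6, 7]. They treat maxima of $C^{q+1}$ functions with growth of order $p\le q$, using $q$ derivatives of an unidentified active function. They obtain R-order $(q+\sigma)/p$ with $\sigma<1$, which is below $1+1/p$ when $q=p$. For finite maxima, a step may need $m$ oracle calls and as many global minimisations of a nonconvex model. Their analysis of serious steps also covers infinite maxima, which we do not consider.

In this paper we construct a new algorithm and prove the following, assuming $C^p$ functions, a compact level set, and growth of order $p$ at an accumulation point.

- Convergence is superlinear for every continuous selection. It is quadratic if the $p$th derivatives are locally Lipschitz. The case $p=2$ covers every problem treated by the theorem of Hu and Hu, without hypotheses 1–3.
- An iteration needs at most $np+1$ calls to the oracle of [6] with $q=p$, however many functions are active. No nonconvex subproblem is solved.
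- In the Lipschitz case, accuracy $\varepsilon$ costs at most $(np+1)\log_2\log(1/\varepsilon)+O(1)$ calls. Every deterministic method needs $n\log_{p+1}\log(1/\varepsilon)-O(1)$ calls on some minimax problem.
- With probability one, the same convergence rates are obtained from values of $F$ alone.

For $C^\infty$ functions the order of growth need not be known. For analytic functions it is enough that the accumulation point be a strict local minimiser. All rates are asymptotic and assume exact arithmetic. The Q-rates omit iterations that leave the iterate unchanged, while the R-rates and oracle counts include every iteration.

Several ingredients come from elsewhere. The quadratic programming step follows Wolfe [19] and Goldstein [9], and a local method is launched repeatedly from a global one in [6, 7]. Replacing a singular equation by one of its derivatives is the idea of deflation [13, 16]. Thresholds that detect degeneracy are used in [12]. The main new ingredient is a pivoting operation that grades equations by their accuracy and chooses each sample so that some grade must rise.

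Section 2 states the algorithm. Sections 3 and 4 treat global convergence and the rate of convergence. Section 5 proves the lower bound, and Section 6 contains some closing comments.

## 2. ALGORITHM

Fix an integer $p\ge2$ and a starting point $x^1$, and write $g_j=\nabla f_j$. Two assumptions are in force throughout Sections 2–4.

**(H1)** The functions $f_j$ are of class $C^p$ on $\mathbb R^n$, and $F$ is a continuous selection of them.

**(H2)** The set $\Omega=\{x:F(x)\le F(x^1)\}$ is compact.

A continuous selection of finitely many $C^1$ functions is locally Lipschitz [18, Chapter 4]. By continuity, $I(x)\subseteq I(\bar x)$ for all $x$ close to a given $\bar x$.

Fix a ball containing every point within distance $1$ of $\Omega$. Let $\omega$ be a nondecreasing concave modulus of continuity of the $p$th derivatives of all the $f_j$ on this ball, with $\omega(t)\ge t$. If these derivatives are locally Lipschitz, we take $\omega$ linear. The algorithm does not use $\omega$.

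A *sample at $v$ with tolerance $t\in(0,1/2]$* consists of a point $\hat v$ with $\|\hat v-v\|\le t^{p+1}$ and a polynomial $q$ of degree at most $p$ with $q(\hat v)=F(\hat v)$. It is *accurate* if, for some $j\in I(\hat v)$,

$$|\partial^\alpha(q-f_j)(\hat v)|\le C_0\,t^{p-|\alpha|}\omega(t)\qquad(|\alpha|\le p).\tag{2.1}$$

The set $S=\{\alpha/p:\alpha\in\mathbb Z_+^n,\ |\alpha|\le p\}$ has $\binom{n+p}{p}$ points and is unisolvent for polynomials of degree at most $p$. Samples may be obtained in any of three ways.

**(S1)** Take $\hat v=v$. An oracle returns the Taylor polynomial of degree $p$ at $v$ of an active function, without naming it.

**(S2)** Take $\hat v=v$ and interpolate one active $f_j$ on $v+tS$. This is possible in the setting of [11].

**(S3)** For the $N$th sample of the run, put $\rho=t^{p+1}$. Draw $\hat v$ uniformly from the ball of radius $\rho$ about $v$. Independently, draw $h$ uniformly from $\{2^{-1}\rho,2^{-2}\rho,\dots,2^{-N^2}\rho\}$. Interpolate $F$ on $\hat v+hS$.

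**LEMMA 2.1.** *Consider the samples with $\operatorname{dist}(v,\Omega)\le1/2$. For a suitable $C_0$, all of them are accurate under (S1) or (S2). Under (S3), almost surely all but finitely many are accurate.*

PROOF: The first assertion follows from Taylor's theorem and unisolvence. For (S3), call $(\hat v,h)$ *clean* if, for all $j,j'\in I$ and $\theta\in S\setminus\{0\}$, the function

$$\tau\mapsto(f_j-f_{j'})(\hat v+\tau h\theta)\tag{2.2}$$

has either no zero in $[0,1]$ or at least $p+1$ zeros in $[-1,2]$.

Suppose that $(\hat v,h)$ is clean. If (2.2) has a zero in $[0,1]$, then by Rolle's theorem each of its derivatives of order at most $p$ has a zero in $[-1,2]$. Its $p$th derivative is therefore $O(h^p\omega(h))$ on that interval. Repeated integration gives the same bound for the function.

Fix $j\in I(\hat v)$. The closed sets on which the various indices are active cover the segment from $\hat v$ to $\hat v+h\theta$. By connectedness, a chain of at most $m$ indices joins $j$ to an index active at $\hat v+h\theta$, with consecutive indices active at a common point of the segment. Hence

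$$F(\hat v+h\theta)=f_j(\hat v+h\theta)+O(h^p\omega(h))\qquad(\theta\in S).$$

Taylor's theorem and unisolvence now give (2.1), since $h\le t$.

It remains to estimate the probability of not being clean, conditionally on the past. Fix $j,j',\theta$ and a line parallel to $\theta$. Parametrise the line by arc length so that its intersection with the sampling ball lies in $[-\rho,\rho]$. Let $Z$ be the zero set of $f_j-f_{j'}$ on the line. For $\zeta\in Z\cap[-\rho,2\rho]$, put

$$\Delta(\zeta)=\sup\{a\in[0,\rho]:[\zeta-a,\zeta+a]\text{ contains at most }p\text{ points of }Z\}.$$

The open intervals with centres $\zeta$ and lengths $\Delta(\zeta)$ cover no point $p+1$ times. Otherwise the centre $\zeta$ of the longest of those $p+1$ intervals would have $p$ other zeros at distance less than $\Delta(\zeta)$. Thus $\sum_\zeta\Delta(\zeta)\le4p\rho$.

Put $h'=h\|\theta\|$. If the condition on (2.2) fails when $\hat v$ has parameter $\sigma$, then $\sigma\in[\zeta-h',\zeta]$ for some $\zeta$ with $h'\le\Delta(\zeta)$. Summed over the dyadic values of $h$, the measure of these $\sigma$ is at most $2\sum_\zeta\Delta(\zeta)\le8p\rho$. By Fubini's theorem, the probability that the $N$th sample is not clean is at most

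$$c_n\,m^2p\,|S|\,N^{-2},\tag{2.3}$$

where $c_n$ depends only on $n$. The Borel–Cantelli lemma finishes the proof. ∎

Under (S3), all later convergence statements refer to this event of probability one.

We next describe the local step. Its data are a point $y$, radii $0<t\le r$ and a threshold $\kappa>0$. It maintains polynomials $\psi_1,\dots,\psi_n$ whose gradients at $y$ are linearly independent, together with *grades* $a_i\in\{0,\dots,p\}$. The purpose of a grade $a_i\ge1$ is to record that the equation $\psi_i=0$ holds at the minimiser with error $o(t^{a_i})$. Three constructions are used.

*Restriction.* Let $L\subseteq\{1,\dots,n\}$ and $\psi_L=(\psi_i)_{i\in L}$. Split the coordinates as $x=(x',\xi)$ and $y=(y',\eta)$, with $x'\in\mathbb R^{|L|}$, and put $J=\partial_{x'}\psi_L(y)$. Choose the splitting so that $|\det J|$ is at least $n^{-n/2}$ times its largest possible value. Gaussian elimination with complete pivoting achieves this. Let $\pi_L(\xi)$ be the result of applying the map

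$$(x',\xi)\mapsto\bigl(x'-J^{-1}\psi_L(x',\xi),\ \xi\bigr)\tag{2.4}$$

$p$ times to $(y',\xi)$. Thus $\pi_\emptyset$ is the identity, and $\pi_{\{1,\dots,n\}}$ is a single point.

*Testing a polynomial $\varphi$.* For $\ell=1,\dots,p$ in turn, do the following.

- Put $L=\{i:a_i\ge p-\ell+1\}$, and let $\varphi_\ell$ be the Taylor polynomial of degree $p$ of $\varphi\circ\pi_L$ at $\eta$.
- Choose $\alpha$ with $|\alpha|=\ell$ to maximise $|\partial^\alpha\varphi_\ell(\eta)|$.
- If this number exceeds $\sqrt r$ (for $\ell<p$) or $\kappa$ (for $\ell=p$), stop and say that $\varphi$ *has order* $\ell$.

If the test never stops, $\varphi$ *has no order*.

*Pivoting on a polynomial of order $\ell$.* Keep $L$ and $\alpha$ from the test. Obtain $\beta$ by lowering one positive entry of $\alpha$ by one. Regard $\bar\psi=\partial^\beta\varphi_\ell$ as a polynomial in $x$, and write

$$\nabla\bar\psi(y)=\sum_{i=1}^n\mu_i\nabla\psi_i(y).\tag{2.5}$$

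Choose $i\notin L$ with $|\mu_i|$ largest. Replace $\psi_i$ by $\bar\psi$ and $a_i$ by $p-\ell+1$. Note that $\deg\bar\psi\le p-\ell+1$.

Ties are always broken by a fixed rule.

**PIVOTING OPERATION.** All samples have tolerance $t$.

STEP (i) Set $\psi_i(x)=x_i-y_i-t$ and $a_i=0$ for all $i$. Take a sample at $y$, with polynomial $q_0$.

STEP (ii) If all grades are positive, return the solution $\tilde d$ of the linear system $D\psi(y)\tilde d=-\psi(y)$.

STEP (iii) Test $q_0$.
- If it has order at least $2$, pivot on it and go to Step (ii).
- If it has order $1$, set $v=\pi_L\bigl(\eta-t\nabla\varphi_1(\eta)/\|\nabla\varphi_1(\eta)\|\bigr)$, with $L$ and $\varphi_1$ from the test.
- If it has no order, set $v=\pi_{\{1,\dots,n\}}$.

STEP (iv) Take a sample at $v$, with polynomial $q$, and test $q-q_0$. If it has no order, stop without returning a direction. Otherwise pivot on it and go to Step (ii).

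**LEMMA 2.2.** *The pivoting operation is well defined. It makes at most $(n-1)p+1$ pivots and takes at most $np$ samples.*

PROOF: Tests are made only while some grade is zero, so $|L|<n$ in every test. The vector $\nabla\bar\psi(y)$ is nonzero and its $x'$-part vanishes. Since $J$ is nonsingular, this vector is not in the span of the $\nabla\psi_i(y)$ with $i\in L$. The chosen $\mu_i$ is therefore nonzero, and the gradients remain independent.

Each pivot raises $\sum a_i$, and this sum is at most $(n-1)p$ while some grade is zero. Hence Step (iii) is entered at most $(n-1)p+1$ times. The number of samples is at most $(n-1)p+2\le np$. ∎

**REMARK 1.** In forming $\varphi_\ell$, all products may be truncated at degree $p$ about $\eta$. For fixed $p$, the arithmetic cost of the operation is thus polynomial in $n$ and independent of $m$.

In the algorithm, $u$ is moved by descent steps and $w$ is the latest approximately stationary value of $u$. The point $y$ is moved by the pivoting operation and is kept close to $w$. Let $\tau_k$ be the fractional part of $k\sqrt2$, so that every tail of $\{\tau_k\}$ is dense in $[0,1]$.

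**ALGORITHM A.**

STEP 0. *Initialisation.* Set $k=\nu=1$, $u=w=y=x^1$, $M=3$, $r=1/3$, $\gamma=1/2$ and $B=E=\emptyset$.

STEP 1. *Quadratic programming.* Put $\delta=2^{-M}$. A sample $(\hat v,q)$ taken in this step has tolerance $\delta/k$, and $b$ denotes $\nabla q(\hat v)$.

If $B=\emptyset$, take a sample at $u$, set $B=\{b\}$ and go to Step 2. Otherwise solve

$$\min_{z,d}\ z+\tfrac12\|d\|^2\quad\text{subject to}\quad \bar b^Td\le z\quad(\bar b\in B).\tag{2.6}$$

If $\|d\|\le\delta$, set $w=u$, $M:=M+1$, $B=\emptyset$ and go to Step 2. Otherwise take a sample at $u+\tau_k\delta d/\|d\|$.

(a) If $F(\hat v)\le F(u)-\delta^2/4$, set $u=\hat v$ and $B=\{b\}$.

(b) If (a) does not apply and $b^Td>-\|d\|^2/2$, add $b$ to $B$. If then $|B|>n+1$, set $B=\{-d,b\}$.

STEP 2. *Correction.* Put
$$t=r\max\{\gamma,\min\{kr,1/2\}\},$$
and let $1/\kappa$ be the largest power of $2$ dividing $\nu$. Run the pivoting operation. If it returns $\tilde d$ with $\|\tilde d\|\le t$, call the iteration *successful* and set $y:=y+\tilde d$, $r:=t$, $\gamma:=\gamma^2$. Otherwise add $(y,t)$ to $E$ and set $\gamma:=\sqrt\gamma$.

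STEP 3. *Restart.* Check whether

(R1) $\gamma>1/2$;

(R2) $\|y-w\|>1/M$;

(R3) $\|y-\bar y\|+r<\bar t/2$ for some $(\bar y,\bar t)\in E$.

If any of these holds, set $y=w$, $r=1/M$, $\gamma=1/2$, $E=\emptyset$ and $\nu:=\nu+1$.

STEP 4. *Update.* Set $x^{k+1}=y$ if $\|y-x^k\|\ge r$, and $x^{k+1}=x^k$ otherwise. Set $k:=k+1$ and go to Step 1.

We write $u^k,w^k,y^k,r_k,\gamma_k,M_k$ for the values at the start of iteration $k$, and $t_k$ for the radius used in that iteration. A *phase* is the set of iterations with a given value of $\nu$.

**LEMMA 2.3.** *Each iteration takes at most $np+1$ samples. Whenever (R1) fails, at least half of the iterations so far in the phase have been successful, and $r\le1/M$. For every $k$,*

$$\|x^k-y^k\|\le r_k\le1/M_k,\qquad\|y^k-w^k\|\le1/M_k.\tag{2.7}$$

PROOF: The count follows from Lemma 2.2. We have $\gamma=2^{-2^a}$, where $a$ is the number of successes minus the number of failures in the phase. So $\gamma\le1/2$ means $a\ge0$. Each success at least halves $r$. If the phase began with $M=\bar M\ge3$ and has lasted $i$ iterations, then $a\ge0$ gives

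$$r\le2^{-i/2}/\bar M,\qquad M\le\bar M+i\le(4/3)^i\bar M\le2^{i/2}\bar M.$$

Hence $r\le1/M$. Steps 3 and 4 now give (2.7). ∎

## 3. GLOBAL CONVERGENCE

By duality, the solution $d$ of (2.6) is the negative of the shortest vector in $\operatorname{conv}B$.

**LEMMA 3.1.** *Suppose that (H1) and (H2) hold. Then $M_k\to\infty$.*

PROOF: Suppose that $M$, and hence $\delta$, is eventually constant. Then $\|d\|>\delta$ at all late iterations. Case (a) occurs only finitely often, since $F$ is bounded below on $\Omega$.

By Lemma 2.1, the vectors $b$ are bounded in norm by some $G$. In case (b), the new set $\operatorname{conv}B$ contains $-d+\theta(b+d)$ with $\theta=\|d\|^2/(8G^2)$. The squared norm of this vector is at most

$$\|d\|^2-\theta\|d\|^2+4G^2\theta^2\le\|d\|^2-\delta^4/(16G^2).$$

So case (b) also occurs only finitely often, and $u$ and $d$ are eventually constant.

Put $\bar d=d/\|d\|$ and $\Theta(\tau)=F(u+\tau\bar d)$. Every point of the segment from $u$ to $u+\delta\bar d$ is a limit of sample points $\hat v$. As (a) fails, $\Theta(\delta)\ge\Theta(0)-\delta^2/4$. Since $\Theta$ is Lipschitz, there is $\bar\tau\in(0,\delta)$ with

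$$\Theta'(\bar\tau)\ge-\delta/4>-\|d\|/4.$$

If $j$ is active at $u+\tau\bar d$ for values $\tau\ne\bar\tau$ arbitrarily close to $\bar\tau$, then it is active at $u+\bar\tau\bar d$, and $g_j(u+\bar\tau\bar d)^T\bar d=\Theta'(\bar\tau)$. Since $I$ is finite, the segment contains a point $\bar v$ with $g_j(\bar v)^T\bar d>-\|d\|/4$ for all $j\in I(\bar v)$.

Along a subsequence, $\hat v\to\bar v$ and the tolerances tend to zero. By (2.1), eventually $b^T\bar d>-\|d\|/2$ along this subsequence. Thus case (b) occurs again, a contradiction. ∎

**LEMMA 3.2.** *Suppose that (H1) and (H2) hold. For large $k$ there is $\lambda^k$ in the unit simplex such that*

$$\Bigl\|\sum_j\lambda_j^kg_j(w^k)\Bigr\|=O(2^{-M_k}),\qquad |f_j(w^k)-F(w^k)|=O(2^{-M_k})\ \text{ whenever }\lambda_j^k>0.\tag{3.1}$$

PROOF: When $w^k$ was set, we had $\|d\|\le\delta=2^{1-M_k}$. The vector $-d$ was a convex combination of vectors $\nabla q(\hat v)$ from accurate samples with tolerance at most $\delta$ and $\|\hat v-w^k\|\le2\delta$. By (2.1), each such vector is within $O(\delta)$ of $g_j(w^k)$ for some $j\in I(\hat v)$. For this $j$, Lipschitz continuity gives $f_j(w^k)-F(w^k)=O(\delta)$. ∎

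**THEOREM 3.1.** *Suppose that (H1) and (H2) hold. Then $\{x^k\}$ is bounded, and each of its accumulation points is a stationary point of (P).*

PROOF: We have $w^k\in\Omega$, and $x^k-w^k\to0$ by (2.7) and Lemma 3.1. Passing to the limit in (3.1), along a subsequence on which both $x^k$ and $\lambda^k$ converge, gives (1.2). ∎

## 4. RATE OF CONVERGENCE

Only one further assumption is needed.

**(H3)** The sequence $\{x^k\}$ has an accumulation point $x^*$ such that, for some $c>0$ and all $x$ close to $x^*$,

$$F(x)\ge F(x^*)+c\|x-x^*\|^p.$$

**REMARK 2.** The second-order assumption of [11] implies this inequality with $p=2$. Indeed, otherwise there are points $x\to x^*$ with $F(x)\le F(x^*)+o(\|x-x^*\|^2)$ and $(x-x^*)/\|x-x^*\|\to d$. Then $g_j(x^*)^Td\le0$ on $I(x^*)$, with equality when the multiplier $\lambda_j$ is positive. The inequality $F\ge\sum\lambda_jf_j$ gives $d^T\sum\lambda_j\nabla^2f_j(x^*)d\le0$, contrary to that assumption.

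The converse fails. The function $\max\{|x_1^2-x_2^2|,|x_1x_2|\}$ has quadratic growth at $0$, although all four gradients vanish there and every Lagrangian Hessian has trace zero. The function $\bigl||x_1|-x_2^2\bigr|+x_2^4$ has growth of order $4$ and of no lower order, and it is not a finite maximum of smooth functions.

Write $F^*=F(x^*)$. For $j\in I(x^*)$, let $T_j$ be the Taylor polynomial of degree $p$ of $f_j-F^*$ at $x^*$.

**LEMMA 4.1.** *Suppose that (H1)–(H3) hold. Then $x^k$, $y^k$ and $w^k$ converge to $x^*$, and $\|w^k-x^*\|=O(2^{-M_k/p})$.*

PROOF: The point $x^*$ is an accumulation point of $\{w^k\}$, hence of $\{u^k\}$. So $F(u^k)$ decreases to $F^*$. For each small $a>0$, (H3) shows that $u^k$ eventually avoids the shell $a\le\|x-x^*\|\le2a$. Since $u^{k+1}-u^k\to0$, it eventually stays inside the inner ball. Thus $u^k\to x^*$, and the other three sequences follow.

Put $e_k=\|w^k-x^*\|$. If the estimate is false, there is a subsequence on which $2^{-M_k}=o(e_k^p)$ and $\lambda^k$ has a fixed support $I'\subseteq I(x^*)$. Consider the semialgebraic set of triples $(w,\lambda,\epsilon)$ with $w\ne x^*$, $\epsilon>0$, $\lambda$ in the simplex on $I'$, and

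$$\Bigl\|\sum_{j\in I'}\lambda_j\nabla T_j(w)\Bigr\|\le\epsilon\|w-x^*\|^{p-1},$$
$$|T_j(w)-T_{j'}(w)|\le\epsilon\|w-x^*\|^p,\qquad T_j(w)\ge\tfrac c2\|w-x^*\|^p\qquad(j,j'\in I').$$

By (3.1), (H3) and Taylor's theorem, its closure contains a point $(x^*,\lambda^*,0)$.

The curve selection lemma [3, Proposition 8.1.13] states that a point in the closure of a semialgebraic set is the value at $\tau=0$ of an analytic arc that lies in the set for small $\tau>0$. Take such an arc. Then $\epsilon(\tau)=O(\tau)$, and $\|w(\tau)-x^*\|$ has exact order $\tau^a$ for some integer $a\ge1$.

Put $h_j(\tau)=T_j(w(\tau))$. The first inequality gives $\sum\lambda_jh_j'=O(\tau^{pa})$. The second gives $h_j-h_{j'}=O(\tau^{pa+1})$, so $h_j'-h_{j'}'=O(\tau^{pa})$ by analyticity. Hence each $h_j'$ is $O(\tau^{pa})$, and $h_j=O(\tau^{pa+1})$. This contradicts the third inequality. ∎

We now analyse one call of the pivoting operation. Assume that

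$$e=\|y-x^*\|\le r,\qquad0<t\le r,$$

and put $s=\max\{e,t\}$ and $\omega=\omega(s)\ge s$. In the next two lemmas, *near $x^*$* means at distance $O(s)$ from $x^*$, and the constants in $O(\cdot)$ do not depend on $y,t,r,\kappa$. By equivalence of norms, if a polynomial of bounded degree is $O(K)$ on a ball of radius $s$, then its derivatives of order $i\ge0$ are $O(Ks^{-i})$ on concentric balls of radius $O(s)$. We use this repeatedly.

A *limit system* consists of fixed polynomials $\psi_1^*,\dots,\psi_n^*$ and grades $a_i$ such that:

- the $\psi_i^*$ vanish at $x^*$ and have independent gradients there;
- $\psi_i^*=x_i-x_i^*$ if $a_i=0$, and $\deg\psi_i^*\le a_i$ otherwise.

The current system *follows* a limit system if their grades agree and

$$\psi_i-\psi_i^*=O(s^{a_i}\omega)\quad\text{near }x^*\qquad(a_i\ge1).\tag{4.1}$$

For a given splitting of the coordinates, $\xi^*$ denotes the $\xi$-part of $x^*$.

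**LEMMA 4.2.** *Let the current system follow a limit system with at least one zero grade. Let $\varphi$ have degree at most $p$ and satisfy $\varphi-\varphi^*=O(s^p\omega)$ near $x^*$, where $\varphi^*$ is some $T_j$ or $T_j-T_{j'}$. For each $\kappa>0$, the following statements hold when $r$ is small enough.*

*(i) For every $L$ and $\xi=\xi^*+O(s)$, each point $x=\pi_L(\xi)+O(s^{p+1})$ is near $x^*$ and satisfies*

$$\psi_i(x)=O(s^{p+1}),\qquad\psi_i^*(x)=O(s^{a_i}\omega)\qquad(i\in L).\tag{4.2}$$

*(ii) If the test of $\varphi$ reaches stage $\ell\le p$, then on a fixed neighbourhood of $x^*$*

$$\varphi^*=\sum_{i:\,a_i\ge p-\ell+2}A_i\psi_i^*+R,\tag{4.3}$$

*where $A_i$ and $R$ are analytic, $A_i(x)=O(\|x-x^*\|^{p-a_i})$ and $R(x)=O(\|x-x^*\|^\ell)$. Moreover, there is $\kappa_0>0$, depending only on the limit system and the $T_j$, such that (4.3) holds with $\ell=p+1$ whenever $\kappa\le\kappa_0$ and $\varphi$ has no order.*

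*(iii) If $\varphi$ has an order, then the system obtained by pivoting on it follows a new limit system. The new limit system belongs to a finite set determined by the old one and the $T_j$.*

*(iv) If $\varphi$ has order $1$, then $\|\nabla\varphi_1(\eta)\|$ is bounded away from zero, and for $\xi=\xi^*+O(s)$,*

$$\varphi^*(\pi_L(\xi))=\nabla\varphi_1(\eta)^T(\xi-\xi^*)+O(s^2).$$

PROOF: (i) By (4.1) and the degree bounds, the $\psi_i$ have bounded coefficients, are $O(s)$ near $x^*$, and satisfy

$$\nabla\psi_i(y)=\nabla\psi_i^*(x^*)+O(\omega).\tag{4.4}$$

These facts are immediate for grade zero. Hence $J^{-1}$ is bounded, and $\partial_{x'}\psi_L^*(x^*)$ is nonsingular for the chosen splitting. Near $x^*$ we have $\partial_{x'}\psi_L=J+O(s)$. So each application of (2.4) moves the point by $O(s)$ and multiplies $\|\psi_L\|$ by $O(s)$. This proves the first estimate in (4.2). The second follows from (4.1), and is trivial for grade zero.

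(ii) We use induction on $\ell$. For $\ell=1$ the sum is empty and $R=\varphi^*$. Assume (4.3) for some $\ell\le p$, and let $L$ be the set used at that stage.

The functions $(\psi_L^*,\xi-\xi^*)$ are analytic coordinates centred at $x^*$. So $\{\psi_L^*=0\}$ is locally the image of an analytic map $\pi^*(\xi)$ whose $\xi$-part is $\xi$. By (4.2),

$$\pi_L(\xi)-\pi^*(\xi)=O(s^{p-\ell+1}\omega)\qquad\text{for }\xi=\xi^*+O(s).$$

Each term $A_i\psi_i^*$ in (4.3) is $O(s^p\omega)$ at $\pi_L(\xi)$ and zero at $\pi^*(\xi)$. Also $\nabla R=O(s^{\ell-1})$ near $x^*$. Consequently

$$\varphi(\pi_L(\xi))=\varphi^*(\pi_L(\xi))+O(s^p\omega)=\varphi^*(\pi^*(\xi))+O(s^p\omega).\tag{4.5}$$

Let $\varphi_\ell^*$ be the Taylor polynomial of degree $p$ of $\varphi^*\circ\pi^*=R\circ\pi^*$ at $\xi^*$. It has no terms of degree below $\ell$ in $\xi-\xi^*$. The polynomial $\varphi\circ\pi_L$ has bounded degree and coefficients, so both Taylor remainders are $O(s^{p+1})$. Thus

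$$\varphi_\ell-\varphi_\ell^*=O(s^p\omega)\qquad\text{for }\xi=\xi^*+O(s),\tag{4.6}$$

and therefore

$$\partial^\alpha\varphi_\ell(\eta)=\partial^\alpha\varphi_\ell^*(\xi^*)+O(s)+O(s^{p-\ell}\omega)\qquad(|\alpha|=\ell).\tag{4.7}$$

The error here is $O(r)$ if $\ell<p$, and $O(\omega(r))$ if $\ell=p$.

There are finitely many choices of $\varphi^*$, $\ell$, the splitting and $\alpha$. Choose $\kappa_0>0$ smaller than half of every nonzero number $|\partial^\alpha\varphi_\ell^*(\xi^*)|$ that can arise.

CASE A: *all derivatives of $\varphi_\ell^*$ of order $\ell$ vanish at $\xi^*$.* By (4.7), the test does not stop at this stage when $r$ is small. Expand $R$ in the coordinates $(\psi_L^*,\xi-\xi^*)$. Every monomial of degree $\ell$ contains a factor $\psi_i^*$ with $i\in L$, and its cofactor has degree $\ell-1\ge p-a_i$. Moving these monomials into the sum gives (4.3) for $\ell+1$.

CASE B: *some derivative of order $\ell$ is nonzero.* By (4.7), for small $r$ the test stops if $\ell<p$ or $\kappa\le\kappa_0$.

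This proves (ii). Only finitely many representations (4.3) arise, so their constants are uniform.

(iii) The test can stop only in Case B. By (4.7), the maximising $\alpha$ then satisfies $\partial^\alpha\varphi_\ell^*(\xi^*)\ne0$. Put $\bar\psi^*=\partial^\beta\varphi_\ell^*$. This polynomial has degree at most $p-\ell+1$, vanishes at $x^*$, and has a nonzero gradient there with zero $x'$-part. By (4.6),

$$\bar\psi-\bar\psi^*=O(s^{p-\ell+1}\omega)\quad\text{near }x^*.$$

Write $\nabla\bar\psi^*(x^*)=\sum\mu_i^*\nabla\psi_i^*(x^*)$. As in Lemma 2.2, $\mu_i^*\ne0$ for some $i\notin L$. The coefficients in (2.5) satisfy $\mu_i=\mu_i^*+O(\omega)$, so for small $r$ the selected index has $\mu_i^*\ne0$. Replacing that $\psi_i^*$ by $\bar\psi^*$ gives the required limit system. It is determined by the old one, by $\varphi^*$ and by finitely many discrete choices.

(iv) This follows from (4.5) and (4.7) with $\ell=1<p$, since we are in Case B. ∎

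**LEMMA 4.3.** *Suppose that (H1)–(H3) hold. There are $C,\kappa_0>0$ such that, for each $\kappa>0$, the following hold whenever $r$ is small enough, $e\le r$, $t\le r$, and the samples taken within distance $1/2$ of $\Omega$ are accurate.*

*(i) If the pivoting operation returns $\tilde d$ with $\|\tilde d\|\le t$, then $\|y+\tilde d-x^*\|\le Ct\,\omega(t)$.*

*(ii) If $\kappa\le\kappa_0$ and $e\le t/2$, then it does return such a $\tilde d$.*

*Part (i) does not use the growth inequality.*

PROOF: The initial system follows the limit system $\psi_i^*=x_i-x_i^*$. An accurate sample near $x^*$ has an index $j\in I(x^*)$, and (2.1) gives

$$q-F^*-T_j=O(s^p\omega)\quad\text{near }x^*.\tag{4.8}$$

Let $j_0$ be the index of the first sample. Lemma 4.2 applies to $\varphi=q-q_0$ with $\varphi^*=T_j-T_{j_0}$, and to $\varphi=q_0-F^*$ with $\varphi^*=T_{j_0}$. The unknown constant $F^*$ affects neither the test of $q_0$ nor a pivot of order at least $2$.

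By induction, Lemma 4.2(i) and (iii) show that all sample points are near $x^*$ and that the current system always follows a limit system. The number of pivots is bounded, so these limit systems belong to a finite set independent of $y,t,r,\kappa$. All constants, including $\kappa_0$, can therefore be chosen uniformly.

(i) When all grades are positive, (4.1) gives $\psi(x^*)=O(s\omega)$. It also gives (4.4), so $D\psi(y)^{-1}$ is bounded. Since

$$\psi(x^*)=\psi(y)+D\psi(y)(x^*-y)+O(e^2),$$

any returned direction satisfies

$$\|y+\tilde d-x^*\|=O(s\omega).\tag{4.9}$$

If $\|\tilde d\|\le t$, then $e\le t+s/2$ for small $r$. Hence $s\le2t$, and (i) follows from $\omega(2t)\le2\omega(t)$.

(ii) Now $s=t$. Suppose that the operation stops in Step (iv), at a sample $(\hat v,q)$ with index $j$. Then $q-q_0$ has no order. There are two possibilities for $q_0$.

Suppose first that $q_0$ has order $1$. By Lemma 4.2(iv) and the choice of $v$,

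$$T_{j_0}(\hat v)\le-\|\nabla\varphi_1(\eta)\|(t-e)+O(t^2)\le-c't$$

for a constant $c'>0$. Here $v$ was obtained from $\pi_L$ with $L=\{i:a_i=p\}$. So (4.2) and (4.3) with $\ell=2$ give $(T_j-T_{j_0})(\hat v)=O(t^2)$. By (4.8), $F(\hat v)=q(\hat v)<F^*$ for small $r$, contrary to (H3).

Suppose next that $q_0$ has no order. Then (4.3) holds with $\ell=p+1$ for both $T_{j_0}$ and $T_j-T_{j_0}$, and (4.2) holds at $\hat v$ for all $i$. Hence

$$F(\hat v)-F^*=T_j(\hat v)+O(t^p\omega)=O(t^p\omega).$$

Some grade $a_i$ is zero, and for this index (4.2) reads $\hat v_i-y_i=t+O(t^{p+1})$. So $\|\hat v-x^*\|\ge t/3$, and (H3) gives $F(\hat v)-F^*\ge c(t/3)^p$. For small $r$ this is again a contradiction.

A direction is therefore returned. By (4.9), $\|\tilde d\|\le e+O(t\omega)\le t$. ∎

**LEMMA 4.4.** *Suppose that (H1)–(H3) hold. Then Algorithm A restarts only finitely often.*

PROOF: Suppose not, and fix $\kappa=2^{-a}\le\kappa_0$ with $a\in\mathbb Z_+$. Phases with this threshold begin arbitrarily late. Choose one so late that, throughout it, the samples within distance $1/2$ of $\Omega$ are accurate, $r$ is small enough for Lemma 4.3, $C\omega(r)\le1/4$, and

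$$\|w-x^*\|\le1/(4M).$$

The last requirement can be met by Lemma 4.1.

At the start of the phase $e\le r/4$. By Lemma 4.3(i), this inequality persists after each success, and a failure changes neither $e$ nor $r$.

By Lemma 4.3(ii), a failure implies $t<2e\le r/2$. So before a failure $\gamma<1/2$, that is, $\gamma\le1/4$. Hence (R1) never holds.

Lemma 2.3 now gives $\|y-w\|\le r/4+1/(4M)<1/M$, so (R2) never holds.

Finally, each $(\bar y,\bar t)\in E$ satisfies $\|\bar y-x^*\|>\bar t/2$. Thus

$$\|y-\bar y\|+r\ge\|\bar y-x^*\|-e+r>\bar t/2,$$

and (R3) never holds. The phase never ends, a contradiction. ∎

We can now prove the main result.

**THEOREM 4.1.** *Suppose that (H1)–(H3) hold. Then Algorithm A, which takes at most $np+1$ samples per iteration, has the following properties.*

*(i) The whole sequence converges R-superlinearly: $\|x^k-x^*\|^{1/k}\to0$.*

*(ii) There is $C'$ such that, for every large $k$ with $x^{k+1}\ne x^k$,*

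$$\|x^{k+1}-x^*\|\le C'\|x^k-x^*\|\,\omega(\|x^k-x^*\|)=o(\|x^k-x^*\|).$$

*(iii) If the $p$th derivatives of the $f_j$ are locally Lipschitz, then the estimate in (ii) is quadratic. Moreover, for some $\varrho\in(0,1)$ and all large $k$,*

$$\max\{\|x^k-x^*\|,\|y^k-x^*\|\}\le\varrho^{\,2^k}.$$

*Thus both errors are at most $\varepsilon$ after $(np+1)\log_2\log(1/\varepsilon)+O(1)$ samples, as $\varepsilon\to0$.*

*The constants may depend on the problem and the run. Under (S3), the conclusions hold almost surely on the event (H3), and each sample costs $\binom{n+p}{p}$ values of $F$.*

PROOF: By Lemma 4.4 there is a last phase. Its threshold $\kappa$ need not satisfy $\kappa\le\kappa_0$, so we use only part (i) of Lemma 4.3. By Lemma 2.3, at any time at least half of the iterations of this phase have been successful. Hence $r_k\to0$ at least geometrically, and $kr_k\to0$.

The successive moves of $y$ from iteration $k$ onwards have lengths at most $r_k/2,r_k/4,\dots$. Since $y^k\to x^*$, this and (2.7) give

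$$\|y^k-x^*\|\le r_k,\qquad\|x^k-x^*\|\le2r_k.\tag{4.10}$$

So Lemma 4.3(i) applies to every late success. Failures leave $y$ and $r$ unchanged, and therefore

$$\|y^k-x^*\|\le Cr_k\,\omega(r_k)\qquad\text{for all large }k.\tag{4.11}$$

If iteration $k$ fails, then $(y^k,t_k)$ stays in $E$ for ever. Since (R3) never holds, passing to the limit gives $\|x^*-y^k\|\ge t_k/2$. By (4.11), every late failure thus satisfies

$$\max\{\gamma_k,kr_k\}=t_k/r_k\le2C\omega(r_k).\tag{4.12}$$

(i) By (4.12), for large $k$,

$$\gamma_{k+1}\le\max\bigl\{\gamma_k/2,\ (2C\omega(r_k))^{1/2}\bigr\}.$$

So $\gamma_k\to0$ and $t_k/r_k\to0$. At least half of the iterations multiply $r_k$ by $t_k/r_k$, and the others leave it unchanged. Hence $r_k^{1/k}\to0$, and (i) follows from (4.10).

(ii) If $x^{k+1}\ne x^k$, then $x^{k+1}=y^{k+1}$ and $\|y^{k+1}-x^k\|\ge r_{k+1}$. By (4.11), $\|x^k-x^*\|\ge r_{k+1}/2$ for large $k$. Applying (4.11) at index $k+1$ gives (ii) with $C'=4C$.

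(iii) If $\omega$ is linear, (4.12) is impossible for large $k$. So all late iterations succeed, and

$$\gamma_{k+1}=\gamma_k^2,\qquad r_{k+1}=r_k\max\{\gamma_k,kr_k\}.$$

Put $\Gamma_k=2\max\{\gamma_k,kr_k\}$. Since $k+1\le2k$, we obtain $\Gamma_{k+1}\le\Gamma_k^2$. As $\Gamma_k\to0$, there is $\varrho<1$ with $\Gamma_k\le\varrho^{2^k}$ for large $k$. By (4.10), both errors are at most $2r_k\le\Gamma_k$. ∎

The order of growth can be left for the algorithm to find. Define **Algorithm A′** by two changes. Step 1 uses samples of degree $2$. In phase $\nu$, Step 2 uses $p=2+a$, where $3^a$ is the largest power of $3$ dividing $\nu$.

**THEOREM 4.2.** *Let $F$ be a continuous selection of $C^\infty$ functions $f_1,\dots,f_m$, and suppose that (H2) holds. Let $x^*$ be an accumulation point of the sequence generated by Algorithm A′. Assume that either*

*(a) the inequality in (H3) holds at $x^*$ with some finite exponent, or*

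*(b) the $f_j$ are analytic in a neighbourhood of $x^*$, and $x^*$ is a strict local minimiser of $F$.*

*Then $p$ is eventually constant, and conclusions (i)–(iii) of Theorem 4.1 hold with its final value. In particular, under (S3), accuracy $\varepsilon$ is almost surely reached after $O(\log\log(1/\varepsilon))$ values of $F$, with a constant that depends on the problem and the run.*

PROOF: We first show that (b) implies (a). Partition a small closed ball about $x^*$ according to the signs of all the differences $f_j-f_{j'}$. The parts are semianalytic, so they have finitely many connected components, each semianalytic [2, Corollary 2.7]. On each component $F$ coincides with a single $f_j$, by continuity. Thus $F$ is semianalytic on the ball.

The Łojasiewicz inequality [2, Theorem 6.4] states that if $f$ and $g$ are continuous subanalytic functions on a compact set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|f|\ge c|g|^a$ for some $c,a>0$. Taking $f=F-F^*$ and $g=\|x-x^*\|$ gives (a).

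Now assume (a), with an integer exponent $p_0\ge2$. Every phase takes a sample, so the $N$th sample has degree at most $2+\log_3N$. The bounds (2.3) remain summable, and Lemma 2.1 holds with $C_0$ and $\omega$ depending on the degree. Section 3 is unchanged, and Lemma 4.1 holds with exponent $p_0$.

If there were infinitely many restarts, phases with $p=p_0$ and a fixed $\kappa\le\kappa_0$ would begin arbitrarily late. The proof of Lemma 4.4 excludes this.

In the last phase $p$ is fixed and $\omega$ is linear. The proof of Theorem 4.1 used only the restart tests, the convergence $y^k\to x^*$ and Lemma 4.3(i). It therefore applies even if the final $p$ is smaller than $p_0$. ∎

## 5. A LOWER BOUND

Under (S1), Algorithm A is deterministic and queries $y^k$ in iteration $k$. The next theorem shows that the count in Theorem 4.1(iii) has the optimal dependence on $n$ and $\varepsilon$. The proof uses a resisting oracle in the sense of [17].

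**THEOREM 5.1.** *Fix $n\ge1$, $p\ge2$ and a deterministic method that uses the oracle (S1). There are a minimax problem with $m=2n$ and admissible oracle answers such that:*

*(i) the $f_j$ have Lipschitz $p$th derivatives, the problem has a unique stationary point $x^*$, and $F(x)\ge F(x^*)+\|x-x^*\|/(2\sqrt n)$ on $\mathbb R^n$;*

*(ii) as $\varepsilon\to0$, the method makes at least $n\log_{p+1}\log(1/\varepsilon)-O(1)$ queries before it queries a point within distance $\varepsilon$ of $x^*$.*

PROOF: Let $\chi\in C^\infty(\mathbb R^n)$ equal $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge3/4$. Choose $\epsilon_0\in(0,1)$ with

$$(\sqrt n+1)\epsilon_0^p\le1/4,\qquad\sqrt n\,\epsilon_0^p\sup\|\nabla\chi\|\le1/2,$$

and put $\epsilon_{l+1}=\epsilon_l^{p+1}$. Given sign vectors $\sigma^l\in\{\pm1\}^n$, set $c^0=0$, $c^{l+1}=c^l+\epsilon_{l+1}\sigma^l$ and

$$\Phi(x)=x-\sum_{l\ge0}\epsilon_{l+1}\,\chi\Bigl(\frac{x-c^l}{\epsilon_l}\Bigr)\sigma^l.$$

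Let the $f_j$ be the functions $\pm\Phi_i$, so that $F=\|\Phi\|_\infty$.

Let $U_l$ be the open ball of radius $\epsilon_l$ about $c^l$. Then $U_{l+1}$ lies within distance $\epsilon_l/4$ of $c^l$. So the derivatives of different terms of the series have disjoint supports. The derivatives of order $a$ of the $l$th term are $O(\epsilon_l^{p+1-a})$. Hence the series converges in $C^p$, and its partial sums have uniformly bounded derivatives of order $p+1$. It follows that $D^p\Phi$ is Lipschitz.

Moreover, $D\Phi$ is within $1/2$ of the identity, and $\Phi$ vanishes at $x^*=\lim c^l$. This gives the growth inequality. At any other point $F>0$ and the active gradients are linearly independent, so that point is not stationary. This proves (i) for every choice of signs.

Let $\Phi^l$ be obtained by omitting the terms after the $l$th. Its $i$th component depends on $\sigma^l$ only through $\sigma_i^l$. Divide the queries into rounds $l=0,1,\dots$ of $n$ queries each. At the start of round $l$, the vectors $\sigma^0,\dots,\sigma^{l-1}$ are fixed and all entries of $\sigma^l$ are free.

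Given a query $x$ in this round, maximise $|\Phi_i^l(x)|$ over all $i$ and all values of $\sigma_i^l$ not yet excluded. Fix the maximising sign. Return the Taylor polynomial of $\pm\Phi_i^l$ at $x$, choosing the sign that makes its value nonnegative. At the end of the round, fix the remaining entries arbitrarily. For the final $\sigma^l$, each returned value equals $\|\Phi^l(x)\|_\infty$.

No query $x$ of round $l$ lies in $U_{l+1}$. Indeed, at such a point all the cut-off factors in $\Phi^l$ would equal $1$. Some entry $\sigma_i^l$ was still free when $x$ was queried, so the returned value would be at least

$$\max_\pm|x_i-c_i^l\pm\epsilon_{l+1}|\ge\epsilon_{l+1}.$$

But it would also equal $\|x-c^{l+1}\|_\infty<\epsilon_{l+1}$, which is impossible.

Hence $\Phi=\Phi^l$ in a neighbourhood of every query of round $l$, and the answers are admissible for $F$. The first $nl$ queries lie outside $U_l$. Their distance from $x^*$ is thus at least $\tfrac34\epsilon_l=\tfrac34\epsilon_0^{(p+1)^l}$, which gives (ii). ∎

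## 6. CONCLUDING REMARKS

For a continuous selection of $C^p$ functions with a compact level set, growth of order $p$ at an accumulation point is enough for superlinear convergence. The number of samples per iteration does not depend on the number of functions or on their degeneracy. Under quadratic growth and locally Lipschitz Hessians, $2n+1$ second-order samples per iteration give quadratic convergence. The resulting oracle count is optimal among deterministic methods up to an absolute factor.

The results are theoretical, and no numerical experiments have been made. The number of iterations before the fast rate begins is not estimated and may depend on $m$. The difference steps in (S3) are very small, so that scheme relies on exact values. We do not know whether the factor $p$ in the number of samples can be removed under $C^p$ smoothness, or whether a deterministic method using only values of $F$ can have a cost independent of $m$.

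## REFERENCES

[1] M. Anitescu, 'A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming', *SIAM J. Optim.* 12 (2002), 949–978.

[2] E. Bierstone and P.D. Milman, 'Semianalytic and subanalytic sets', *Publ. Math. IHÉS* 67 (1988), 5–42.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[4] V. Charisopoulos and D. Davis, 'A superlinearly convergent subgradient method for sharp semismooth problems', *Math. Oper. Res.* 49 (2024).

[5] D. Davis and L. Jiang, 'A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth', arXiv:2205.00064.

[6] B. Gebken and M. Ulbrich, 'Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models', arXiv:2603.23236.

[7] B. Gebken and M. Ulbrich, 'Enclosing minima in nonsmooth optimization via trust regions of higher-order cutting-plane models', arXiv:2603.23261.

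[8] P.E. Gill, V. Kungurtsev and D.P. Robinson, 'A stabilized SQP method: superlinear convergence', *Math. Program.* 163 (2017), 369–410.

[9] A.A. Goldstein, 'Optimization of Lipschitz continuous functions', *Math. Program.* 13 (1977), 14–22.

[10] W.W. Hager, 'Stabilized sequential quadratic programming', *Comput. Optim. Appl.* 12 (1999), 253–273.

[11] Q.-J. Hu and J.-Z. Hu, 'A sequential quadratic programming algorithm for nonlinear minimax problems', *Bull. Austral. Math. Soc.* 76 (2007), 353–368.

[12] A.F. Izmailov and M.V. Solodov, 'Newton-type methods for optimization problems without constraint qualifications', *SIAM J. Optim.* 15 (2004), 210–228.

[13] G. Lecerf, 'Quadratic Newton iteration for systems with multiplicity', *Found. Comput. Math.* 2 (2002), 247–293.

[14] A.S. Lewis and F.M. Pirani, 'Strong growth and Goldstein subgradients in piecewise smooth optimization', arXiv:2608.20642.

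[15] A.S. Lewis and C.J.S. Wylie, 'A simple Newton method for local nonsmooth optimization', arXiv:1907.11742.

[16] A. Leykin, J. Verschelde and A. Zhao, 'Newton's method with deflation for isolated singularities of polynomial systems', *Theoret. Comput. Sci.* 359 (2006), 111–122.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[18] S. Scholtes, *Introduction to piecewise differentiable equations* (Springer, New York, 2012).

[19] P. Wolfe, 'A method of conjugate subgradients for minimizing nondifferentiable functions', *Math. Programming Stud.* 3 (1975), 145–173.

[20] S.J. Wright, 'Superlinear convergence of a stabilized SQP method to a degenerate solution', *Comput. Optim. Appl.* 11 (1998), 253–275.

[21] Z. Zhang and S. Sra, 'Linearly convergent algorithms for nonsmooth problems with unknown smooth regions', arXiv:2507.19465.

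[22] J.L. Zhou and A.L. Tits, 'Nonmonotone line search for minimax problems', *J. Optim. Theory Appl.* 76 (1993), 455–476.
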